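# CONVOLUTIONAL SPARSE CODING AT THE INFORMATION LIMIT, WITH ANALYTIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An image synthesized from $M$ convolutional filters has $M$ unknown coefficients per pixel. Its code therefore cannot in general be recovered when more than a fraction $1/M$ of the coefficients are nonzero. Existing guarantees, including those for convolutional ALISTA (Liu et al., 2019), need a density that vanishes as the filters grow. We prove that, for Gaussian filters of growing size and i.i.d. sparse codes, every density below $1/M$ is attained by an unfolded thresholding network. Its weights solve a data-free coherence problem, and nothing is trained. The reason is that a convolution is already a spatially coupled operator: recovery starts next to a region where the code is zero and spreads as a front. For zero-padded feature maps, the mean squared error decays linearly to the noise level after a number of layers proportional to the ratio of image size to filter size. Without padding, one blank disk whose size does not depend on the image size suffices to recover the interior of the image.

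## 1 INTRODUCTION

In convolutional sparse coding (CSC), an $N\times N$ image is generated by $M\ge2$ filters of size $D\times D$:

$$\mathbf b(u)=\sum_{m=1}^M\ \sum_{s\in\{0,\dots,D-1\}^2}\mathbf d_m(s)\,\mathbf x^*_m(u+s)+\varepsilon(u),\qquad u\in\Omega=\{0,\dots,N-1\}^2. \tag{1}$$

We abbreviate (1) as $\mathbf b=\mathbf D\mathbf x^*+\varepsilon$. The task is to recover the sparse feature maps $\mathbf x_m^*$.

LISTA (Gregor & LeCun, 2010) and its convolutional version (Sreter & Giryes, 2018) unfold iterative thresholding and train the resulting network. Analytic LISTA, or ALISTA (Liu et al., 2019), uses the layers

$$\mathbf x^{(k+1)}=\eta_{\theta^{(k)}}\big(\mathbf x^{(k)}-\gamma^{(k)}\mathbf W^T(\mathbf D\mathbf x^{(k)}-\mathbf b)\big) \tag{2}$$

and computes the weights from the dictionary:

$$\min_{\mathbf W}\|\mathbf W^T\mathbf D\|_F^2\quad\text{s.t.}\quad \operatorname{diag}(\mathbf W^T\mathbf D)=\mathbf 1. \tag{3}$$

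Its guarantee rests on coherence and allows at most $O(D)$ nonzeros in the whole image. Counting equations suggests that almost $N^2$ nonzeros could be identifiable. This paper shows that analytic weights can recover that many.

### 1.1 RELATED WORK

The convergence theorems of Chen et al. (2018; 2021) and Liu et al. (2019) assume that sparsity is below the inverse coherence. Papyan et al. (2017) localized this condition for CSC, which permits a density of order $1/D$ at best. Restricted isometry estimates for random convolutions lose polylogarithmic factors (Romberg & Neelamani, 2010; Krahmer et al., 2014). These results hold for all sufficiently sparse signals, whereas ours concern random signals.

For random signals, the information limit is one measurement per nonzero (Wu & Verdú, 2010). With i.i.d. Gaussian matrices, even Bayes-optimal message passing stops short of it. Spatial coupling, an idea from coding theory (Kudekar et al., 2011), closes this gap for specially designed matrices. This was discovered by Krzakala et al. (2012) and proved by Donoho et al. (2013), whose theorem is the closest to ours. Their matrices are banded with independent entries. Takeuchi (2023) treated coupled orthogonally invariant blocks, and Javanmard & Montanari (2012) gave evidence for coupled Gabor measurements. Daniels et al. (2022) related random convolutions to coupled matrices in order to prove state evolution when the number of channels grows. Model (1) has one output channel, a fixed number of filters, and the same filter entries in every row, so these analyses do not apply.

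Our layers follow orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019), with coordinate-dependent variances as in Opper & Winther (2005). State evolution for nearly deterministic, spatially homogeneous matrices was developed by Dudeja et al. (2022; 2023).

### 1.2 MOTIVATION AND CONTRIBUTIONS

Liu et al. (2019, Theorem 3) show that the boundary has a vanishing effect on the best shift-invariant solution of (3). We ask what is gained by weights that use the boundary. The answer is the entire range of recoverable densities. To our knowledge, this is the first sharp density threshold for efficient recovery in (1).

The proof has two parts. The first is a state evolution theorem that needs only delocalization of the weights and applies to ordinary convolutions. The second is a sum rule that forces a decoding front to advance in every direction, although we have no closed formula for the recursion that governs it.

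## 2 ANALYTIC WEIGHTS THAT DEPEND ON POSITION

### 2.1 THE MODEL

**Assumption 1.** *The filter entries are i.i.d. $\mathcal N(0,D^{-2})$, and the noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The feature maps vanish outside a known finite set $U\subset\mathbb Z^2$. On $U$, their entries are i.i.d. copies of a symmetric variable $X$ with $\mathbb EX^2=1$ and $P(X\ne0)=p<1/M$. Filters, noise and feature maps are independent.*

This covers the Bernoulli–Gaussian and Bernoulli–uniform laws. Noiseless data are covered by adding noise of a chosen level $\sigma$ before decoding. In all limits, $D\to\infty$ while $M$, $X$, $\sigma$ and the depth are fixed.

Coefficients are indexed by $i=(m,t)$, and the corresponding atom is $\mathbf a_i(u)=\mathbf d_m(t-u)$, $u\in\Omega$, with filters extended by zero. The matrix $\mathbf D$ consists of the $n=M|U|$ atoms with $t\in U$. We write $Z$ for an independent standard Gaussian, $q(y)=y/(1+y)$, and $\mathbb B(c,r)$ for the lattice points within distance $r$ of $c\in\mathbb R^2$.

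### 2.2 WEIGHTS, SHRINKAGE AND SCHEDULE

**Definition 1.** *A profile is a function $v:\mathbb Z^2\to[0,1]$. With $v_{(m,t)}=v(t)$, set*

$$\Sigma=\sigma^2\mathbf I+\sum_jv_j\mathbf a_j\mathbf a_j^T,\qquad \rho_i=\mathbf a_i^T(\Sigma-v_i\mathbf a_i\mathbf a_i^T)^{-1}\mathbf a_i,\qquad \rho[v](t)=\mathbb E\rho_{(m,t)}. \tag{4}$$

The expectation is over the filters and does not depend on $m$. The definition makes sense for any $\Omega\subset\mathbb Z^2$. The profile records the current error variance, and $\rho[v]$ is the resulting signal-to-noise ratio. Decreasing $v$ or $\sigma$ can only increase $\rho[v]$.

Fix a rate $\kappa$ and then a constant $\beta$ such that

$$\frac{(M-1)p}{1-p}<\kappa<1,\qquad \frac p{1-p}<\beta<\frac{\kappa}{M-1}. \tag{5}$$

This is possible exactly when $p<1/M$. Since $q(\beta/\kappa)<1/M$, we can also fix $C_0$ with

$$\mathbb E\,q(C_0Z^2/2)\ge M\,q(\beta/\kappa). \tag{6}$$

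We always assume $C_0\sigma^2\le1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Then $h_\tau(r)=r\,\chi(r/(\theta\tau))$ is a smoothed hard threshold.

**Lemma 1** (Shrinkage). *There are $\theta,\tau_*>0$, with $\beta\tau_*^2\le1$, such that for $0<\tau\le\tau_*$ and $y\in[\beta\tau^2,1]$, a linear combination $\eta_{\tau,y}$ of $h_\tau$ and the identity satisfies*

$$\mathbb E\,\eta_{\tau,y}'(X+\tau Z)=0,\qquad \mathbb E\big(\eta_{\tau,y}(X+\tau Z)-X\big)^2=y. \tag{7}$$

*Its two coefficients are continuous in $(\tau,y)$. On compact sets of $(\tau,y)$, they remain defined and vary uniformly continuously under small $L^2$ perturbations of $X$ that preserve $\mathbb EX^2=1$.*

Put $\rho_*=2/\tau_*^2$. Let $\nu(\rho)$ equal $1$ for $\rho\le\rho_*/2$, equal $\beta/\rho$ for $\rho\ge\rho_*$, and be affine in between. It is continuous and nonincreasing, and $\nu(\rho)\ge\beta/\rho$ for $\rho\ge\rho_*/2$. The **schedule** is the sequence of profiles

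$$v^{(0)}=\mathbf 1_U,\qquad v^{(k+1)}=\mathbf 1_U\cdot\max\big\{\nu(\rho[v^{(k)}]),\,C_0\sigma^2\big\}. \tag{8}$$

The update is monotone and $v^{(1)}\le v^{(0)}$, so the schedule is nonincreasing in $k$. It depends neither on data nor on the realized filters.

**Definition 2** (The network). *Let $\mathbf V_k$ be the $n\times n$ diagonal matrix of the $v_i^{(k)}$, and set*

$$\mathbf W^{(k)}=(\sigma^2\mathbf I+\mathbf D\mathbf V_k\mathbf D^T)^{-1}\mathbf D .$$

*Call $i=(m,t)$ active at layer $k$ if $\rho[v^{(k)}](t)>\rho_*/2$. In that case let $\tau_i^2=1/\rho[v^{(k)}](t)$ and $\gamma_i=v_i^{(k)}+\tau_i^2$. Starting from $\mathbf x^{(0)}=\mathbf 0$, put*

$$x_i^{(k+1)}=\eta_{\tau_i,\,v_i^{(k+1)}}\Big(x_i^{(k)}-\gamma_i\big[(\mathbf W^{(k)})^T(\mathbf D\mathbf x^{(k)}-\mathbf b)\big]_i\Big) \tag{9}$$

*for active $i$, and $x_i^{(k+1)}=0$ otherwise.*

Up to the scaling of its columns, $\mathbf W^{(k)}$ solves a weighted form of (3):

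$$\min_{\mathbf W}\ \|\mathbf W^T\mathbf D\mathbf V_k^{1/2}\|_F^2+\sigma^2\|\mathbf W\|_F^2\quad\text{s.t.}\quad\operatorname{diag}(\mathbf W^T\mathbf D)=\mathbf 1.$$

Coherence with an atom is penalized in proportion to the error left in its coefficient. Thus (9) differs from (2) in its shrinkage function and in having weights that vary with position and layer. Each layer costs one linear solve and one thresholding.

## 3 RECOVERY GUARANTEES

All proofs are in the appendices.

### 3.1 RECOVERY ERROR UPPER BOUND

First take $U=\{D-1,\dots,N-1\}^2$. Then no atom is cut by the image border, and $\mathbf b$ is the full linear convolution of finitely supported feature maps.

**Theorem 1** (Zero-padded feature maps). *Let Assumption 1 hold with this $U$, and let $\kappa$ satisfy (5). There are $\sigma_0,C_0,C_1>0$, depending only on $M$, $X$ and $\kappa$, such that for all $\sigma\le\sigma_0$, $L\ge2$ and $k\ge0$, and any image sizes $2D\le N\le LD$,*

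$$\limsup_{D\to\infty}\ \frac1n\,\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|_2^2\ \le\ \max\big\{\kappa^{\,k-C_1L},\ C_0\sigma^2\big\}. \tag{10}$$

Three features of (10) deserve mention:

- Every density $p<1/M$ is allowed.
- Mean squared error $\epsilon\ge C_0\sigma^2$ takes $O(L+\log(1/\epsilon))$ layers.
- The final error is a constant multiple of the noise variance, and the constant does not depend on $L$.

Padding can be replaced by one blank region anywhere in the interior.

**Theorem 2** (One blank disk). *For every $\epsilon>0$ there are $\sigma_1,R_0,C_1>0$, depending only on $M,X,\kappa,\epsilon$, with the following property. Let $U_0=[2R_0D,\ N-1-2R_0D]^2$, let $c\in U_0$, and let Assumption 1 hold with*

$$U=\{0,\dots,N+D-2\}^2\setminus\mathbb B(c,R_0D).$$

*For all $\sigma\le\sigma_1$, all $L$, all $k\ge C_1L$, and any image sizes $N\le LD$,*

$$\limsup_{D\to\infty}\ \frac1{MN^2}\sum_{m=1}^M\ \sum_{t\in U\cap U_0}\mathbb E\big(x^{(k)}_{(m,t)}-x^*_{(m,t)}\big)^2\le\epsilon .$$

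The constant $R_0$ does not depend on $L$. For large $N/D$, both the blank disk and the excluded margin occupy an arbitrarily small fraction of the image.

### 3.2 RECOVERY ERROR LOWER BOUND

A standard dimension count shows that $1/M$ cannot be improved.

**Proposition 1.** *If $X$ is Bernoulli–Gaussian with any density $p$, every estimator satisfies $\frac1n\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|_2^2\ge1-N^2/(pn)$, even without noise.*

In the settings of both theorems, this bound tends to $1-1/(pM)$ as $N/D\to\infty$.

### 3.3 WHY A BLANK REGION SUFFICES

Theorems 1 and 2 follow from two statements. The first says that the network follows its schedule.

**Theorem 3** (State evolution). *Under Assumption 1, for every fixed $k$ and any sequence of finite sets $\Omega$ and $U$,*

$$\lim_{D\to\infty}\frac1n\sum_i\Big|\mathbb E(x_i^{(k)}-x_i^*)^2-v_i^{(k)}\Big|=0 .$$

The second says that, in the schedule, a large enough decoded disk grows.

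**Theorem 4** (Front propagation). *There is $\sigma_0>0$ such that every $\sigma_1\le\sigma_0$ admits constants $R_0,k_0,D_0$ with the following property. Let $D\ge D_0$, $\sigma\le\sigma_1$ and $\mathbb B(c,2R_0D)\subset\Omega\subset\mathbb Z^2$. If $v^{(k)}\le C_0\sigma_1^2$ on $\mathbb B(c,R_0D)$, then $v^{(k+k_0)}\le C_0\sigma_1^2$ on $\mathbb B(c,(R_0+1)D)$.*

The quantity behind Theorem 4 is the *leverage* $q(v_i\rho_i)$, the share of a measurement used by coefficient $i$. Once its variance is small, a coefficient improves if its leverage exceeds $p$ by a fixed margin. We show that the average leverage across a front, measured in $\log v$, does not depend on the shape of the front and is close to $1/M$. Since $p<1/M$, some part of the front must advance. Appendix C makes this precise.

## 4 CONCLUSIONS AND FUTURE WORK

For large random filters and i.i.d. codes, CSC with a blank region can be solved efficiently up to the information limit, without learned weights. The guarantees are asymptotic in $D$ at bounded $N/D$, and they concern mean squared error rather than exact recovery. We have not obtained useful constants for small filters, nor proved that recovery is hard without a blank region. Guarantees for fixed $D$ and arbitrarily large $N$, and for learned dictionaries, remain open.

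## A ESTIMATES FOR RANDOM CONVOLUTIONS

Here $\Omega\subset\mathbb Z^2$ is arbitrary, and the deterministic numbers $v_i\in[0,1]$ may also depend on the channel. Define

$$A_{ij}=\sqrt{v_iv_j}\,\langle\mathbf a_i,\mathbf a_j\rangle,\qquad G=A(\sigma^2I+A)^{-1}.$$

For each realization, $A$ is a bounded positive operator and $\|G\|\le1$. The push-through and Sherman–Morrison identities give

$$G_{ij}=\sqrt{v_iv_j}\ \mathbf a_i^T\Sigma^{-1}\mathbf a_j,\qquad G_{ii}=q(v_i\rho_i). \tag{11}$$

For a profile $v$, let $\ell[v](t)=\mathbb EG_{ii}\in[0,1]$, where $i=(m,t)$. By Jensen's inequality,

$$\ell[v](t)\le q\big(v(t)\,\rho[v](t)\big). \tag{12}$$

The counting in the next proof is of the type used for random Toeplitz matrices (Bryc et al., 2006).

**Lemma 2.** *For $\sigma,\epsilon>0$ there are a polynomial $P$ and constants $R,C$, independent of $D,\Omega,v$, such that for every $i=(m,t)$:*

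*(a) $\mathbb E\sum_j(G-P(A))_{ij}^2\le\epsilon$.*

*(b) Row $i$ of $P(A)$ is supported on positions in $\mathbb B(t,RD)$, and depends on $v$ and $\Omega$ only through that ball.*

*(c) $\operatorname{Var}P(A)_{ii}\le CD^{-2}$, and $\mathbb EP(A)_{ij}^2\le CD^{-2}$ for $j\ne i$.*

*Proof.* For $j=(m',t')$ and $r\ge1$, expanding the matrix product gives

$$(A^r)_{ij}=\sum c(\mathbf m,\mathbf s,\mathbf s')\prod_{l=1}^r\mathbf d_{m_{l-1}}(s_l)\,\mathbf d_{m_l}(s_l').$$

The coefficients $c\in[0,1]$ are deterministic. The sum runs over channels $m=m_0,\dots,m_r=m'$ and over lags satisfying

$$\sum_l(s_l'-s_l)=t'-t. \tag{13}$$

Only positions within distance $2rD$ of $t$ occur, which proves (b) for any polynomial.

By Wick's formula, a Gaussian moment is a sum over pairings of the factors. Each pair forces equal channels and lags. It contributes $D^{-2}$ and has $D^2$ possible lags. Hence

$$\mathbb E(A^r)_{ii}\le M^r(2r-1)!!\le(2M)^rr!,\qquad\text{so}\qquad \mathbb E\,(e^{A/(4M)})_{ii}\le2.$$

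For $c>0$, the functions $y^re^{-cy}$ span a dense subspace of $C_0[0,\infty)$. Indeed, the Laplace transform of an annihilating finite measure vanishes to all orders at $c$, so that measure is zero. We may therefore choose $P$ with

$$\big|y/(\sigma^2+y)-P(y)\big|^2\le\tfrac\epsilon2\,e^{y/(4M)}\quad\text{for all }y\ge0 .$$

The spectral theorem gives (a).

For (c) it suffices to treat $A^r$. Expand $\mathbb E(A^r)_{ij}^2$ over two paths and pairings of their $4r$ factors. Fix the channels and a pairing, and consider (13) for the first path. If some free lag has a nonzero coefficient in it, that lag is determined by the others, and the contribution is at most $D^{-2}$.

Otherwise, every $s_l$ of the first path is paired with some $s'_{l'}$ of the same path. A nonzero contribution then requires $t'=t$. It also requires the multisets $\{m_0,\dots,m_{r-1}\}$ and $\{m_1,\dots,m_r\}$ to agree, so $m'=m$. Such pairings therefore occur only for $j=i$. They do not connect the two paths, so they cancel in the variance. The number of pairings and channel sequences is independent of $D$, which proves (c). $\square$

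**Lemma 3.** *Fix $\sigma>0$.*

*(a) Uniformly in $\Omega,v,i$, we have $\mathbb E\max_{j\ne i}G_{ij}^2\to0$ and $\mathbb E|\rho_i-\mathbb E\rho_i|\to0$ as $D\to\infty$.*

*(b) For $v_1,\epsilon_0>0$ there are $R\ge1$ and $\delta>0$, independent of $D$, with the following property. Let $v,v'$ be profiles with values in $[v_1,1]$. If $\Omega\supset\mathbb B(t,RD)$ and $\sum_{\mathbb B(t,RD)}|v-v'|\le\delta D^2$, then $\rho[v](t)$ computed with $\Omega$ is within $\epsilon_0$ of $\rho[v'](t)$ computed with $\mathbb Z^2$.*

*(c) If $\Omega=\mathbb Z^2$, a constant profile $y\ge C_0\sigma^2$ satisfies $\ell[y]\ge q(\beta/\kappa)$ and $\rho[y]\ge\beta/(\kappa y)$.*

*Proof.* Since $\rho_i$ does not depend on $v_i$, we may set $v_i=1$ when estimating it. For any two versions of this quantity, (11) then gives

$$|\rho_i-\rho_i'|=(1+\rho_i)(1+\rho_i')\,|G_{ii}-G_{ii}'|.$$

Also $\rho_i\le\|\mathbf d_m\|^2/\sigma^2$, whose moments are bounded uniformly in $D$. Thus

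$$\mathbb E|\rho_i-\rho_i'|\le C_\sigma\big(\mathbb E|G_{ii}-G_{ii}'|\big)^{1/2}. \tag{14}$$

(a) A Gaussian polynomial $Y$ of bounded degree satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$ (Janson, 1997). By Lemma 2(b,c), $\sum_{j\ne i}\mathbb EP(A)_{ij}^4\le C_\epsilon D^{-2}$. Lemma 2(a) now gives

$$\mathbb E\max_{j\ne i}G_{ij}^2\le2\epsilon+C_\epsilon/D,\qquad \operatorname{Var}G_{ii}\le2\epsilon+C_\epsilon/D^2.$$

Here $\epsilon$ is arbitrary. Apply (14) with an independent copy of the filters.

(b) By Lemma 2(a,b), replacing $\Omega$ by $\mathbb Z^2$ changes $G_{ii}$ by at most $2\sqrt\epsilon$ in $L^2$. Next move along the segment from $v$ to $v'$, keeping $v_i=1$. The derivative of $G_{ii}$ is $-\sum_{j\ne i}(v'_j-v_j)(\mathbf a_i^T\Sigma^{-1}\mathbf a_j)^2$. By (11) and Lemma 2, its expected absolute value is at most $(2\epsilon+C_\epsilon\delta)/v_1$. Choose $\epsilon$ small, then $\delta$ small, and use (14).

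(c) Here $\Sigma$ is the Fourier multiplier $\sigma^2+yS(\xi)$, where $S=\sum_m|\hat{\mathbf d}_m|^2$. So $M\ell[y]$ is the average over $\xi$ of $\mathbb E\,q(yS(\xi)/\sigma^2)$. Either the real or the imaginary part of $\hat{\mathbf d}_1(\xi)$ is a centered Gaussian of variance at least $1/2$. Now use (6) and (12). $\square$

## B PROOFS OF LEMMA 1 AND THEOREM 3

### B.1 PROOF OF LEMMA 1

Let $a=\mathbb Eh_\tau'(X+\tau Z)$ and $e=\tau^{-2}\,\mathbb E(h_\tau(X+\tau Z)-X)^2$. We have $|h_\tau(r)-r|\le2\theta\tau$, and $h_\tau'$ is bounded independently of $\theta$ and $\tau$. By dominated convergence, as $\tau\to0$,

$$a\to p+(1-p)\,\mathbb Eh_1'(Z),\qquad e\to p+(1-p)\,\mathbb Eh_1(Z)^2.$$

Both limits tend to $p$ as $\theta\to\infty$.

The function $\eta_0(r)=(h_\tau(r)-ar)/(1-a)$ has mean derivative zero. Gaussian integration by parts gives

$$\mathbb E\big(\eta_0(X+\tau Z)-X\big)^2=\tau^2\,\frac{e-a^2}{(1-a)^2}.$$

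At $e=a=p$, the fraction equals $p/(1-p)<\beta$. Choose $\theta$ large and then $\tau_*$ small, so that $a<1$ and the fraction is below $\beta$ for all $\tau\le\tau_*$.

The error of $\alpha\eta_0$ is a convex quadratic in $\alpha$. It equals $1\ge y$ at $\alpha=0$ and is less than $y$ at $\alpha=1$. It therefore equals $y$ for exactly one $\alpha\in[0,1]$, and we set $\eta_{\tau,y}=\alpha\eta_0$. The number $a$ and the coefficients of the quadratic are jointly continuous in $\tau>0$ and $X\in L^2$. The strict inequalities, uniqueness of the root and compactness give the continuity claims. $\square$

### B.2 A STATE EVOLUTION THEOREM FOR FLAT MATRICES

Let $g,g'$ be independent standard Gaussian vectors and $g_s=sg+\sqrt{1-s^2}\,g'$. We use two standard facts for Lipschitz functions (Nourdin & Peccati, 2012; Pisier, 1986):

$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g_s),\nabla f_2(g)\rangle\,ds, \tag{15}$$

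$$\mathbb E|f-\mathbb Ef|^r\le C_r\,\mathbb E\|\nabla f\|^r,\qquad r=2,4. \tag{16}$$

Their use for Gaussian approximation follows Chatterjee (2009).

All matrices below belong to sequences. *Bounded* means that the operator norm has a deterministic bound along the sequence. A bounded $n\times n$ matrix $Y$ is *flat* if

$$\frac1n\sum_i\mathbb E\max_jY_{ij}^2\to0 .$$

This is equivalent to $\mathbb E\sum_{ij}Y_{ij}^4=o(n)$, because $\max_jY_{ij}^4\le\sum_jY_{ij}^4\le\|Y\|^2\max_jY_{ij}^2$. Flatness is preserved by sums, transposes and multiplication by bounded diagonal matrices.

A bounded matrix is *negligible* if $\mathbb E\|Y\|_F^2=o(n)$. Negligible square matrices are flat, and negligibility is preserved by bounded factors. A bounded diagonal matrix $H=\operatorname{diag}(h(g))$ is *regular* if $h$ is $C^1$ with bounded Jacobian.

**Lemma 4.** *Let $F_0,\dots,F_r$ be deterministic and flat. Let $H_1,\dots,H_r$ be regular with negligible means. Then:*

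*(a) $\mathbb E[H_1F_1H_2\cdots F_{r-1}H_r]$ is negligible if $r\ge1$.*

*(b) $Y=F_0H_1F_1\cdots H_rF_r$ is flat.*

*Proof.* Subtracting the means changes both products by negligible matrices, so assume $\mathbb EH_a=0$. We use induction on $r$, the case $r=0$ being trivial. Let $J_a$ be the Jacobian of $h_a$.

(a) Apply (15) to the entries of $H_1$ and of the remaining product. The mean equals

$$\sum_{a=2}^r\int_0^1\mathbb E\Big[\Big(\big(J_1(g_s)J_a(g)^T\big)\odot P_a\Big)Q_a\Big]ds .$$

Here $\odot$ is the entrywise product, $P_a=F_1H_2\cdots F_{a-1}$, and $Q_a$ is the product to the right of $H_a$. By induction $P_a$ is flat. Since $\|K\odot P\|_F^2\le\|K\|^2\sum_i\max_jP_{ij}^2$, each term is negligible.

(b) By (a), $\mathbb EY$ is negligible. Write $Y=L_aH_aR_a$, where $L_a$ is flat by induction. Then

$$\|\nabla Y_{ij}\|^2\le C\sum_a\sum_l(L_a)_{il}^2(R_a)_{lj}^2 . \tag{17}$$

The inner sum is at most $C\max_l(L_a)_{il}^2$, and its sum over $j$ is at most $C$. So (16) gives

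$$\sum_{ij}\mathbb E(Y_{ij}-\mathbb EY_{ij})^4\le C\sum_a\sum_i\mathbb E\max_l(L_a)_{il}^2=o(n).\qquad\square$$

**Lemma 5.** *Let $g=(\zeta,\xi)$ be standard Gaussian. Let $x_i=T(\zeta_i)$ have the law of $X$, where $T$ is odd and $C^2$ with $T',T''$ bounded, and $\mathbb EX^2=1$. For bounded deterministic matrices $B_k,E_k$, define*

$$e^0=x,\qquad z^k=B_ke^k+E_k\xi,\qquad e_i^{k+1}=x_i-\eta_{k,i}(x_i+z_i^k). \tag{18}$$

*Let $V_k$ and $\mathcal T_k=\operatorname{diag}(\tau_{k,i}^2)$ be bounded deterministic diagonal matrices with $V_0=I$. Suppose that:*

1. *$B_k$ and $B_kV_kB_k^T+E_kE_k^T-\mathcal T_k$ are flat.*
2. *The $\eta_{k,i}$ are odd and $C^2$ with uniformly bounded first and second derivatives, and they satisfy (7) with $\tau=\tau_{k,i}$ and $y=(V_{k+1})_{ii}$.*

*Then $\operatorname{Cov}(e^k)-V_k$ is negligible for every fixed $k$.*

*Proof.* The vectors $e^k,z^k$ are odd, uniformly Lipschitz functions of $g$. They are therefore centered. By (16), their covariances are bounded and their coordinates have bounded fourth moments. The matrices

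$$H_k=\operatorname{diag}\big(\eta_{k,i}'(x_i+z^k_i)\big),\qquad \Delta_0=\operatorname{diag}(T'(\zeta_i)),\qquad \Delta_{k+1}=(I-H_k)\Delta_0$$

are regular. Put $Y_{ka}=B_kH_{k-1}B_{k-1}\cdots H_aB_a$, with $Y_{kk}=B_k$. Differentiating (18) gives

$$\partial_\zeta z^k=\sum_{a\le k}\pm Y_{ka}\Delta_a,\qquad \partial_\xi z^k=E_k+\sum_{a<k}\pm Y_{k,a+1}H_aE_a, \tag{19}$$

$$\partial_\zeta e^{k+1}=\Delta_{k+1}-H_k\,\partial_\zeta z^k,\qquad \partial_\xi e^{k+1}=-H_k\,\partial_\xi z^k. \tag{20}$$

We prove by induction that $\operatorname{Cov}(e^k)-V_k$ and all $\mathbb EH_a$ with $a<k$ are negligible. This holds for $k=0$. Assume it for $k$. By Lemma 4(b), the numbers

$$\epsilon_i=\sum_{a\le k}\mathbb E\max_l(Y_{ka})_{il}^2$$

have average tending to zero.

**Step 1: The covariance of $z^k$.** Gaussian integration by parts gives $\operatorname{Cov}(e^k,\xi)=\mathbb E\,\partial_\xi e^k$. This is negligible by (19), (20) and Lemma 4(a). The induction hypothesis and condition 1 then show that $\operatorname{Cov}(z^k)-\mathcal T_k$ is flat. Hence there is a set $\mathcal I$ of $n-o(n)$ indices on which both $\epsilon_i$ and $\max_j|(\operatorname{Cov}(z^k)-\mathcal T_k)_{ij}|$ tend to zero uniformly.

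**Step 2: Pairs of coordinates are asymptotically Gaussian.** By (19), $\mathbb E(\partial z_i^k/\partial\zeta_l)^2\le C\epsilon_i$ for every $l$. In particular $\operatorname{Cov}(z_i^k,\zeta_l)=O(\sqrt{\epsilon_i})$.

Expand $\langle\nabla z_i^k(g_s),\nabla z_j^k(g)\rangle$ by (19), as the $(i,j)$ entry of a sum of matrix products. Each random diagonal factor from the first gradient has some $Y_{ka}(g_s)$ as the entire product on its left. Each one from the second has some $Y_{ka}(g)^T$ as the entire product on its right. The estimate (17) and inequality (16), applied to $(g,g')$, give

$$\operatorname{Var}\langle\nabla z_i^k(g_s),\nabla z_j^k(g)\rangle\le C(\epsilon_i+\epsilon_j).$$

Let $S$ be a fixed linear combination of $\zeta_i,\zeta_j,z_i^k,z_j^k$, with characteristic function $\varphi$. By the two preceding estimates, $\int_0^1\langle\nabla S(g_s),\nabla S(g)\rangle ds$ has variance $O(\epsilon_i+\epsilon_j)$. Its mean is $\operatorname{Var}S$. Applying (15) to $S$ and $e^{\mathrm iuS}$ yields

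$$\varphi'(u)=-u\operatorname{Var}(S)\,\varphi(u)+O\big(|u|\sqrt{\epsilon_i+\epsilon_j}\big).$$

Thus $\varphi(u)-e^{-u^2\operatorname{Var}(S)/2}\to0$ for each $u$, uniformly over $i,j\in\mathcal I$.

Together with Step 1, this shows that for distinct $i,j\in\mathcal I$ the pairs $(x_i,z_i^k)$ and $(x_j,z_j^k)$ are asymptotically independent, with the laws of $(X,\tau_{k,i}Z)$ and $(X,\tau_{k,j}Z)$. The functions $\eta_{k,i},\eta'_{k,i}$ are uniformly Lipschitz, and fourth moments are bounded. We may therefore pass to expectations and use (7). Uniformly for $i,j\in\mathcal I$,

$$(\mathbb EH_k)_{ii}\to0,\qquad F_{ij}\to0,\qquad\text{where }F=\operatorname{Cov}(e^{k+1})-V_{k+1}.$$

Both matrices are bounded, so the $o(n)$ remaining rows and columns are negligible. Hence $\mathbb EH_k$ is negligible and $F$ is flat.

**Step 3: From flat to negligible.** We have $\|F\|_F^2=\operatorname{tr}(F\operatorname{Cov}(e^{k+1}))-\operatorname{tr}(FV_{k+1})$. The last trace is $o(n)$ by flatness. If $J$ is the Jacobian of $e^{k+1}$, then (15) gives

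$$\operatorname{tr}\big(F\operatorname{Cov}(e^{k+1})\big)=\int_0^1\mathbb E\operatorname{tr}\big(J(g_s)^TFJ(g)\big)\,ds .$$

Expand the integrand using (19) and (20).

Each term from the $\zeta$-derivatives has the form $\pm\mathbb E\operatorname{tr}(\Delta_{a'}(g_s)\,Y\Delta_a(g))$. Here $Y$ is a product as in Lemma 4(b), with $F$ as one of its flat factors. Such a term is $o(n)$.

Each term from the $\xi$-derivatives has the form $\pm\operatorname{tr}(E_{a'}^T\,\mathbb E[Y]\,E_a)$, where $Y$ is a product as in Lemma 4(a). It is at most $\|\mathbb EY\|_F\,\|E_aE_{a'}^T\|_F=o(n)$ in absolute value.

Bounded convergence in $s$ gives $\|F\|_F^2=o(n)$, which completes the induction. $\square$

### B.3 PROOF OF THEOREM 3

Fix a layer and omit its index. Let $\Pi$ be the diagonal projection onto the active indices. Let $\Gamma=\operatorname{diag}(\gamma_i)$, and set $\gamma_i=\tau_i=0$ and $\eta_i=0$ at inactive indices. With $K=\mathbf W^T\mathbf D$, the error $\mathbf x^*-\mathbf x^{(k)}$ obeys (18) for

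$$B=\Gamma K-\Pi,\qquad E=\sigma\Gamma\mathbf W^T,\qquad \xi=\varepsilon/\sigma.$$

We have $K=\mathbf V^{-1/2}G\mathbf V^{-1/2}$, $\mathbf V\succeq C_0\sigma^2I$, $\sigma^2\mathbf W^T\mathbf W\preceq K$ and $\gamma_i\le1+\tau_*^2$. So $B$ and $E$ are bounded, uniformly over all filters. Active indices have $\tau_i\in[\sigma,\tau_*]$ and $v_i^{(k+1)}\in[\beta\tau_i^2,1]$, while inactive ones have $v_i^{(k+1)}=1$. Lemma 1 therefore gives condition 2 of Lemma 5.

Let $\bar K$ be diagonal with entries $\rho[v](t)/(1+v(t)\rho[v](t))$. By (11) and Lemma 3(a), $K-\bar K$ is flat, with the expectation taken over the filters. Since $\Gamma\bar K=\Pi$, the matrix $B=\Gamma(K-\bar K)$ is flat. The identity $K\mathbf VK+\sigma^2\mathbf W^T\mathbf W=K$ gives

$$B\mathbf VB^T+EE^T=\Gamma K\Gamma-\Gamma K\mathbf V\Pi-\Pi\mathbf VK\Gamma+\Pi\mathbf V.$$

Replacing $K$ by $\bar K$ changes this by a flat matrix and leaves $\Gamma-\Pi\mathbf V=\operatorname{diag}(\tau_i^2)$.

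Every subsequence of values of $D$ thus has a further subsequence along which condition 1 holds for almost every realization of the filters, in the finitely many layers concerned. Suppose $X=T(Z)$ with $T$ as in Lemma 5, and apply that lemma conditionally on the filters. It shows that the average of $|\mathbb E[(e_i^k)^2\mid\mathbf d]-v_i^{(k)}|$ tends to zero. This average is bounded by a deterministic constant, so taking expectations proves the theorem for such $X$.

A general $X$ has the law of an odd $L^2$ function of $Z$. Approximate this function in $L^2$ by an odd, smooth, compactly supported $T$ with $\mathbb ET(Z)^2=1$. Keep the schedule, weights and step sizes, and use the perturbed coefficients from Lemma 1, so that (7) holds for $T(Z)$. The preceding argument applies to the resulting errors $\tilde e^k$.

Couple the two signals coordinate by coordinate. The matrices in (18) are bounded, the shrinkage functions are uniformly Lipschitz, and the two versions of each differ by at most $o(1)|r|$ as the approximation improves. Induction on $k$ gives $\frac1n\mathbb E\|e^k-\tilde e^k\|^2\to0$, uniformly in $D$. This proves Theorem 3. $\square$

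## C PROOF OF THEOREM 4

The use of a potential is inspired by Donoho et al. (2013) and Yedla et al. (2014). The path independence in Step 1 also underlies successive decoding (Varanasi & Guess, 1997). The passage from planar fronts to disks follows an idea of Weinberger (1982).

Set

$$\lambda=\kappa^{-1/3},\qquad \epsilon_0=\tfrac12(\lambda^2-\lambda)\beta,\qquad v_*=\beta/\rho_*\le\tfrac12,\qquad v_1=C_0\sigma_1^2,\qquad \nu_1=\max\{\nu,v_1\}.$$

Choose $\sigma_0$ so small that every $\sigma_1\le\sigma_0$ satisfies

$$\big(q(\lambda^3\beta)-q(\lambda^2\beta)\big)\log(v_*/v_1)>\log(\lambda/v_*). \tag{21}$$

In particular $\lambda v_1<v_*$. For $0<y\le v_*$ we have $\lambda^2\beta/y-2\epsilon_0\ge\lambda\beta/y\ge\rho_*$, so

$$\nu_1\big(\lambda^2\beta/y-2\epsilon_0\big)\le\max\{y/\lambda,\ v_1\}. \tag{22}$$

In Steps 1–3 the noise level is $\sigma_1$ and $\Omega=\mathbb Z^2$. Let $R,\delta$ be given by Lemma 3(b) for $\sigma_1,v_1,\epsilon_0$. Fix a unit vector $\omega\in\mathbb R^2$. A *front* is a continuous nondecreasing function $w:\mathbb R\to[v_1,1]$ with $w(-\infty)=v_1$. It defines the profiles

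$$w^r(t)=w\big(r+\langle\omega,t\rangle/D\big),\qquad r\in\mathbb R.$$

**Step 1: The sum rule.** We claim that every front satisfies

$$\int_{\mathbb R}\ell[w^r](0)\ d\log w(r)=\int_{v_1}^{w(+\infty)}\ell[y]\ \frac{dy}y. \tag{23}$$

For a finite square $Q\subset\mathbb Z^2$, let $\Phi(v)=\mathbb E\log\det(I+\sigma_1^{-2}A)$, where $A$ is formed from the profile $v\mathbf 1_Q$. This is a $C^1$ function of the variables $\log v(t)$, $t\in Q$. By (11), its partial derivatives are $M\ell[v\mathbf 1_Q](t)$.

On $Q$, the path $r\mapsto w^r$ is continuous and monotone, and it joins the constant profiles $v_1$ and $w(+\infty)$. Apply the chain rule along it. In the term belonging to $t$, translate $t$ to the origin and shift $r$. This gives

$$\Phi(w(+\infty))-\Phi(v_1)=M\sum_{t\in Q}\int_{\mathbb R}\ell[w^r\mathbf 1_{Q-t}](0)\ d\log w(r).$$

Along the path of constant profiles, the same difference equals

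$$M\sum_{t\in Q}\int_{v_1}^{w(+\infty)}\ell[y\mathbf 1_{Q-t}](0)\ \frac{dy}y .$$

Divide by $M|Q|$ and let $Q$ grow, with $D$ fixed. By Lemma 2(a,b), $\ell[v\mathbf 1_{Q-t}](0)-\ell[v](0)\to0$ uniformly in $v$ as the distance from $t$ to the complement of $Q$ grows. Both integrating measures are finite and $0\le\ell\le1$, so (23) follows.

**Step 2: Some level of a planar front advances in every step.** The ball $\mathbb B(0,RD)$ contains at most $(2RD+1)(\sqrt2hD+1)$ points $t$ for which $\langle\omega,t\rangle/D$ lies in a given interval of length $h$. Integrating against $dw$ bounds $\sum_{\mathbb B(0,RD)}|w^{r+h}-w^r|$ by the same number. By Lemma 3(b), there are $h>0$ and $D_0$, independent of $w,r,\omega$, such that

$$\rho[w^{r+h}](0)\ge\rho[w^r](0)-\epsilon_0\qquad\text{for }D\ge D_0. \tag{24}$$

Let $w_0$ equal $v_1$ on $(-\infty,-1]$, equal $1$ on $[0,\infty)$, and be affine in between. Define

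$$w_{k+1}(r)=\min\Big\{w_k(r),\ \nu_1\big(\rho[w_k^r](0)-\epsilon_0\big)\Big\}. \tag{25}$$

Each $w_k$ is a front, by monotonicity of $\rho$ and the continuity in Lemma 3(b).

Suppose $w_k(+\infty)>v_*$. By Lemma 3(c), the right side of (23) is at least $q(\lambda^3\beta)\log(v_*/v_1)$. Suppose also that $\ell[w_k^r](0)<q(\lambda^2\beta)$ whenever $w_k(r)\in[\lambda v_1,v_*]$. Using $\ell\le1$ elsewhere, the left side would be at most

$$\log\lambda+q(\lambda^2\beta)\log(v_*/v_1)+\log(1/v_*),$$

contradicting (21). By (12), there is therefore an $r$ with

$$y:=w_k(r)\in[\lambda v_1,v_*],\qquad \rho[w_k^r](0)\ge\lambda^2\beta/y.$$

Now (22), (24) and (25) give $w_{k+1}(r+h)\le y/\lambda$.

Consider the levels $y_j=\lambda^jv_1$, $0\le j\le J$, where $J$ is the largest integer with $y_J\le v_*$. Their positions $r_k(j)=\sup\{r:w_k(r)\le y_j\}$ are at least $-1$ and nondecreasing in $k$. Some $j$ satisfies $y/\lambda\le y_j<y$, and for that $j$,

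$$r_k(j)\le r,\qquad r_{k+1}(j)\ge r+h.$$

So in every step one of the $J+1$ positions advances by at least $h$, unless $w_k\le v_*$ everywhere already. In either case,

$$w_k(r)\le v_*\qquad\text{for all }r\le-1+\frac{kh}{J+1}. \tag{26}$$

**Step 3: The variance behind the front returns to $v_1$.** Suppose $w_k\le y$ on $(-\infty,r]$, where $y\in[v_1,v_*]$. For $r'\le r-R$, the profile $w_k^{r'}$ is bounded by the profile equal to $y$ on $\mathbb B(0,RD)$ and to $1$ elsewhere. Lemma 3(b,c) gives $\rho[w_k^{r'}](0)\ge\lambda^3\beta/y-\epsilon_0$. By (22),

$$w_{k+1}\le\max\{y/\lambda,v_1\}\quad\text{on }(-\infty,r-R].$$

Use (26) to reach $r=2+(J+1)R$, and then apply this implication $J+1$ times. We obtain $k_0\ge1$, independent of $\omega$ and of $D\ge D_0$, such that

$$w_{k_0}(r)=v_1\qquad\text{for all }r\le2. \tag{27}$$

**Step 4: From planar fronts to disks.** Let $R_0=(k_0R)^2+1$ and return to the setting of the theorem. Fix $t_0\in\mathbb B(c,(R_0+1)D)$. Choose a unit vector $\omega$ with $t_0-c=|t_0-c|\,\omega$, and put

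$$r(t)=\langle\omega,t-c\rangle/D-R_0+1.$$

Then $r(t_0)\le2$. We prove that, for $0\le j\le k_0$,

$$v^{(k+j)}(t)\le w_j(r(t))\qquad\text{on }\mathbb B\big(t_0,(k_0-j)RD\big). \tag{28}$$

For $j=0$, only points with $r(t)<0$ need checking. For these, the component of $(t-c)/D$ along $\omega$ lies in $[-k_0R,\,R_0-1]$, and the perpendicular component has length at most $k_0R$. Since $(R_0-1)^2+(k_0R)^2\le R_0^2$, such points belong to $\mathbb B(c,R_0D)$, where $v^{(k)}\le v_1$.

Assume (28) for $j$, and let $t$ lie in the ball for $j+1$. Then $\mathbb B(t,RD)$ lies in the ball for $j$, which is contained in $\mathbb B(c,2R_0D)\subset\Omega$. The profile $v^{(k+j)}$ is bounded by the profile equal to $w_j(r(\cdot))$ on $\mathbb B(t,RD)$ and to $1$ elsewhere. Monotonicity in the profile and in the noise level, followed by Lemma 3(b) and translation invariance, gives

$$\rho[v^{(k+j)}](t)\ \ge\ \rho[w_j^{r(t)}](0)-\epsilon_0 .$$

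Here the left side uses $(\sigma,\Omega)$ and the right side uses $(\sigma_1,\mathbb Z^2)$. Since $C_0\sigma^2\le v_1$ and the schedule is nonincreasing, (8) and (25) give (28) for $j+1$.

Taking $j=k_0$ and using (27), we obtain $v^{(k+k_0)}(t_0)\le v_1$. $\square$

## D PROOFS OF THEOREMS 1 AND 2 AND PROPOSITION 1

Call a center $c$ *decoded* at layer $k$ if $v^{(k)}\le C_0\sigma_1^2$ on $\mathbb B(c,R_0D)$. Decoded centers remain decoded. By Theorem 4, if $c$ is decoded and $\mathbb B(c,2R_0D)\subset\Omega$, then every center within distance $D$ of $c$ is decoded $k_0$ layers later.

*Proof of Theorem 1.* Take $\sigma_1=\sigma_0$. No atom with position in $U$ is cut by the border, so the schedule is unchanged if $\Omega$ is replaced by $\mathbb Z^2$. A center at distance $(R_0+1)D$ from $U$ is decoded at layer $0$. Moving along straight segments, every point of $U$ is decoded by layer

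$$K_0=k_0\lceil R_0+1+2L\rceil\le C_1L .$$

Thus $v^{(K_0)}\le v_*$ everywhere.

If $v^{(k)}\le y$ everywhere, with $y\in[C_0\sigma^2,v_*]$, then Lemma 3(c) gives $\rho[v^{(k)}]\ge\beta/(\kappa y)\ge\rho_*$. Hence $v^{(k+1)}\le\max\{\kappa y,C_0\sigma^2\}$. By induction,

$$v^{(k)}\le\max\{\kappa^{k-K_0},\ C_0\sigma^2\}\qquad\text{for }k\ge K_0.$$

For $k<K_0$ the same bound follows from $v^{(k)}\le1$. Theorem 3 now gives (10). $\square$

*Proof of Theorem 2.* Choose $\sigma_1\le\sigma_0$ with $C_0\sigma_1^2\le\epsilon$, and take $R_0,k_0$ from Theorem 4. The center $c$ is decoded at layer $0$. The square $U_0$ is convex, and $\mathbb B(c',2R_0D)\subset\Omega$ for every $c'\in U_0$. Therefore $v^{(k)}\le\epsilon$ on $U\cap U_0$ for all $k\ge k_0\lceil\sqrt2L\rceil$. Since $|U\cap U_0|\le N^2$ and $n\le4MN^2$, Theorem 3 gives the claim. $\square$

*Proof of Proposition 1.* Reveal the filters and the support $\mathbb S$ to the estimator. Then $\mathbf x^*_{\mathbb S}\sim\mathcal N(0,p^{-1}\mathbf I)$. Its projection onto $\ker\mathbf D_{:,\mathbb S}$ is independent of $\mathbf b$, and this kernel has dimension at least $|\mathbb S|-N^2$. The expected squared error is therefore at least $p^{-1}(\mathbb E|\mathbb S|-N^2)=n-N^2/p$. $\square$
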